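\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\bOmega}{\mathbf{\Omega}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\pcov}{\operatorname{pcov}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\Perp}{\perp\!\!\!\perp}

\begin{document}
\mainmatter

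\title{Bounding the Size of Valid Aggregates for Groups of Variables in Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Bounding the Size of Valid Aggregates}
\institute{}
\maketitle

\begin{abstract}
Replacing groups of variables by their means can destroy the conditional independences on which causal discovery relies. We ask how many well-chosen summaries per group are needed to avoid this. For faithful linear Gaussian models with $G$ groups of arbitrary sizes, the worst case lies between $2^{G-8}$ and $2^{G-1}$. The upper bound uses linear summaries computed from the model. The lower bound also covers nonlinear summaries, provided that they are continuously differentiable on some open set and leave one-variable groups unchanged. For non-Gaussian disturbances, keeping the linear model class intact takes exactly $2^{G-2}$ linear summaries in the worst case.
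\end{abstract}

\section{Introduction}

In many applications of causal discovery the objects of interest, such as brain regions or climate fields, are observed through a large number of measurements each. It is common to reduce each such group to one or a few numbers before searching for causal structure. Entner and Hoyer \cite{EntHoy12} motivated their methods for whole groups by the fact that this can give wrong answers with any amount of data, and the issue has since been studied in detail \cite{WahNinRun24,NinWahGerRun25}.

Their example is a linear chain $\sX\to\sY\to\sZ$, in which the means $\bar x$ and $\bar z$ are in general dependent given the mean $\bar y$. This particular failure is easy to repair. We have $\bar z=y^*+\text{noise}$ for a single linear combination $y^*$ of the variables in $\sY$, and $\bar x\Perp\bar z\mid y^*$. Thus the example leaves open whether the full groups are needed, or only a few better summaries.

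In this paper we determine the number of summaries needed in the worst case, up to a constant factor. For a faithful linear Gaussian model with $G$ groups, $2^{G-1}$ linear summaries per group retain every conditional independence and every conditional dependence, however large the groups are. Conversely, we construct such a model, with a group of at least $2^{G-8}$ variables, in which nothing can be discarded: any summaries, linear or not, that retain the independences and leave one-variable groups unchanged must determine all the original variables. We then give examples for sparse graphs, for approximate independence, and for the non-Gaussian setting of \cite{EntHoy12}.

\section{Model and Problem Statement}

For $g=1,\ldots,G$, let $\bx_g\in\RR^{n_g}$ collect the variables of group $g$. With the groups numbered in a causal order, the model of \cite{EntHoy12} is
\begin{equation}
\label{eq:model}
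\bx_g=\sum_{p<g}\bB_{g,p}\,\bx_p+\be_g .
\end{equation}
The disturbances $\be_g$ have mean zero and are independent over groups. We take their covariance matrices to be positive definite. The graph of the model has an edge $p\to g$ when $\bB_{g,p}\neq0$, and $\pa(g)$ is the set of parents of $g$. Every d-separation in the graph implies a conditional independence among the groups, and the model is \emph{faithful} if there are no others \cite{SpiGlySch00}. We write $\pcov(\bx_i,\bx_j\mid\bx_S)$ for the covariance of the residuals of $\bx_i$ and $\bx_j$ after least squares regression on the groups in $S$. All statements concern population distributions.

\begin{definition}
An \emph{aggregation} is a family of Borel maps $T_g:\RR^{n_g}\to\RR^{k_g}$, with $T_g$ the identity whenever $n_g=1$. Its \emph{aggregates} are $\bz_g=T_g(\bx_g)$ and its \emph{size} is $\max_g k_g$. It is
\begin{itemize}
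\item \emph{valid} if the aggregates satisfy exactly the same conditional independences as the groups;
\item \emph{linear} if $\bz_g=\bA_g\bx_g$, where $\bA_g$ has $k_g\geq1$ linearly independent rows;
\item \emph{regular} if each $T_g$ is continuously differentiable on some nonempty open set.
\end{itemize}
A function of $\bx_g$ is \emph{kept} if it almost surely equals a Borel function of $\bz_g$. The aggregation is \emph{lossless} if every variable is kept.
\end{definition}

Some regularity is necessary, since a Borel map can encode a whole vector in one number. Our condition admits means, principal components, quantiles and ReLU networks. Let $k(G)$ be the least $k$ such that every faithful Gaussian model with $G$ groups, of any sizes, has a valid regular aggregation of size at most $k$.

\begin{theorem}
\label{thm:main}
For every $G\geq2$ we have $2^{G-8}\leq k(G)\leq2^{G-1}$. The same bounds hold if only linear aggregations are allowed.
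\end{theorem}

The closest earlier work is that of Ninad et al.\ \cite{NinWahGerRun25}, from whom we take the notion of validity. They show that aggregation can both create and destroy independences, and propose scores for tuning a given family of maps. Wahl et al.\ \cite{WahNinRun24} and Parviainen and Kaski \cite{ParKas17} study faithfulness for unreduced groups. Sums over independent units, a different kind of aggregate, are treated in \cite{ChuGlySchSpi03,LuoSunZha26}. We are not aware of an earlier proof that $k(G)$ is finite, or that it grows faster than a polynomial.

\section{Method}

We first construct small valid aggregates (Section~\ref{sec:upper}). We then show how one conditional independence can force variables in many groups to be kept (Section~\ref{sec:forcing}), and iterate this step to obtain the lower bound (Section~\ref{sec:lower}). The proofs are given in the appendix.

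\subsection{Finding Valid Aggregates}
\label{sec:upper}

For a linear aggregation, let $V_g\subseteq\RR^{n_g}$ be the row space of $\bA_g$. Call the aggregation \emph{closed} if
\begin{equation}
\label{eq:closed}
\bB_{c,p}^T V_c\subseteq V_p\qquad\text{for all }p<c .
\end{equation}
In this case $\bA_c\bB_{c,p}=\tilde\bB_{c,p}\bA_p$ for some matrices $\tilde\bB_{c,p}$. The aggregates then follow Model~\eqref{eq:model} with disturbances $\bA_g\be_g$ and with no new edges. This is the familiar condition for exact aggregation of linear systems \cite{Aok68}, and versions of it appear in work on causal abstraction \cite{RubEtAl17,MasMagBac24}.

It remains to avoid creating independences, of which there are exponentially many to rule out. One random vector per group rules out all of them, as formalized in Algorithm~\ref{alg:agg}. Let $\pi(g)\leq2^{G-g}$ be the number of directed paths starting at $g$, including the path of length zero.

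\begin{algorithm}[tb]
\caption{(Aggregating the Groups of a Given Model)}
\label{alg:agg}
\textbf{Input:} The connection matrices of Model~\eqref{eq:model}
\begin{algorithmic}
\FOR{$g=G,G-1,\ldots,1$}
\STATE Set $U_g:=\sum_{c>g}\bB_{c,g}^TV_c$.
\STATE Draw a new standard Gaussian vector $v_g\in\RR^{n_g}$ and set $V_g:=U_g+\RR v_g$.
\STATE Let the rows of $\bA_g$ be a basis of $V_g$, with $\bA_g=1$ if $n_g=1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:upper}
For any Model~\eqref{eq:model}, Algorithm~\ref{alg:agg} returns a closed aggregation with $k_g\leq\pi(g)$. With probability one, for all $i\neq j$ and all $S$ containing neither,
\[
\pcov(\bx_i,\bx_j\mid\bx_S)\neq0\quad\Longrightarrow\quad\pcov(\bz_i,\bz_j\mid\bz_S)\neq0 .
\]
In particular, the aggregation is then valid if the model is Gaussian and faithful.
\end{theorem}

Note that the algorithm uses the true model, so this is an existence result. We return to aggregates chosen without knowing the causal order in Section~\ref{sec:class}.

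\subsection{Forcing a Variable to Be Kept}
\label{sec:forcing}

Suppose that two kept variables are noisy versions of the same signal. They can only be independent given some aggregates if these determine the signal. If the signal is a sum over several groups, each of these groups must then keep its own term.

\begin{lemma}
\label{lem:forcing}
Let the variables have an everywhere positive joint density, and fix an aggregation. Let $P$ be a set of groups and $u=\sum_{p\in P}u_p$, with $u_p$ a linear function of $\bx_p$.
\begin{enumerate}
\item[(a)] If $u$ is almost surely a function of $\bz_P$, then every $u_p$ is kept.
\item[(b)] Let $\xi$ and $\zeta$ be kept variables of two groups $i,w\notin P$ with $\bz_i\Perp\bz_w\mid\bz_P$. Suppose that
\[
\xi=u+a+e,\qquad\zeta=u+b+r,
\]
where $a$ and $b$ are linear combinations of kept variables of the groups in $P$, and $e$, $r$ and $er$ have mean zero given $\bx_P$. Then every $u_p$ is kept.
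\item[(c)] If the aggregation is regular and lossless, then $k_g\geq n_g$ for all $g$.
\end{enumerate}
\end{lemma}

To apply part (b), we make $\xi$ imitate the regression of $\zeta$ on $\bx_P$. This idea comes from the conditionally independent copies of Zhang and Yeung \cite{ZhaYeu98}. Its repeated use below resembles zero forcing on graphs \cite{AIM08}.

\subsection{Building a Model That Cannot Be Reduced}
\label{sec:lower}

By Theorem~\ref{thm:upper}, a lower bound of order $2^G$ needs a graph with a constant fraction of the directed paths of the complete graph. A complete graph, however, implies no independences at all. We therefore delete at most one edge into each group, and choose these edges so that few paths are lost.

\subsubsection{The Graph}
Let $G\geq8$ and $N=G+1$. It is convenient to label the first $G-2$ groups $4,5,\ldots,N$. The last two groups are single variables $o$ and $o'$. For $8\leq i\leq N$, let $d_i$ be the power of two with $2d_i\leq i<4d_i$, and define the \emph{witness} $w(i)$ by
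\[
d_i\leq w(i)<2d_i,\qquad w(i)\equiv i\pmod{d_i}.
\]
The graph $D$ has all edges $p\to i$ with $4\leq p<i\leq N$, except the edges $w(i)\to i$. All numbered groups are parents of both $o$ and $o'$, which are not adjacent. The graph implies the $G-5$ independences
\begin{equation}
\label{eq:ci}
o\Perp o'\mid\bx_4,\ldots,\bx_N,\qquad
\bx_i\Perp\bx_{w(i)}\mid\bx_{\pa(i)}\quad(8\leq i\leq N).
\end{equation}
Let $R(i)$ be the set of parents of $i$ that are adjacent to $w(i)$.

\subsubsection{The Variables}
The numbered groups are filled in a sequence of moves. Move $0$ creates one variable in each. A move $t\geq1$ of \emph{type} $i$ picks an unused variable $\xi_t$ of group $i$ and an unused variable $\zeta_t$ of group $w(i)$. It marks both as used, and creates one new variable in every group of $R(i)$. For $i=N,N-1,\ldots,8$ in turn we make $f_i$ moves of type $i$, where
\begin{equation}
\label{eq:f}
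f_i=1+\sum_{\substack{i<j\leq N\\ j\not\equiv i\ (\mathrm{mod}\ d_i)}}f_j\;-\sum_{\substack{i<j\leq N\\ j\equiv i\ (\mathrm{mod}\ d_i)}}f_j .
\end{equation}

\begin{lemma}
\label{lem:count}
All $f_i$ are positive, and unused variables are available for every move. At the end, group $7$ has at least $2^{G-8}$ variables.
\end{lemma}

\subsubsection{The Weights}
All disturbances are independent standard Gaussians. The \emph{weight} of a pair of variables in adjacent groups is the direct effect of the one in the earlier group on the one in the later group. The variables of move $0$ receive free weights along the edges of $D$, except that the one in group $p$ has the same weight $\lambda_p$ on $o$ and on $o'$. We collect these weights in a vector $\lambda$.

For a move $t\geq1$ of type $i$, let $Y_t$ be the set of variables in the groups $\pa(i)$ created at move $t$ or later. Let $Y_t'\subseteq Y_t$ consist of those in the groups $R(i)$. We introduce weights $\theta_{\xi_t,y}$ for $y\in Y_t$ and $\theta_{\zeta_t,y}$ for $y\in Y_t'$, and set all remaining weights to zero. No pair receives two weights, because the first index of $\theta$ is the strictly older variable, and this variable is used only once.

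Let $\beta_{t,y}$ be the coefficient of $y$ in the regression of $\zeta_t$ on $\bx_{\pa(i)}$. It depends on all the weights. For every $t\geq1$ we require
\begin{equation}
\label{eq:weights}
\begin{aligned}
\beta_{t,y}&=\varepsilon\cdot\mathbf{1}\{y\text{ is created at move }t\}&&\quad(y\in Y_t'),\\
\theta_{\xi_t,y}&=\beta_{t,y}&&\quad(y\in Y_t).
\end{aligned}
\end{equation}

\begin{lemma}
\label{lem:weights}
Equations~\eqref{eq:weights} have a solution with $\varepsilon\neq0$ and all $\lambda_p\neq0$ for which the model has graph $D$ and is faithful.
\end{lemma}

With these weights, every move is an instance of Lemma~\ref{lem:forcing}(b), and we obtain the following result.

\begin{theorem}
\label{thm:lower}
For every $G\geq8$, the faithful Gaussian model above has a group of at least $2^{G-8}$ variables. Every aggregation whose aggregates satisfy the independences~\eqref{eq:ci} is lossless.
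\end{theorem}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:upper} and~\ref{thm:lower} and Lemma~\ref{lem:forcing}(c). For $G<8$ its lower bound is trivial.

\section{Further Examples}

\subsection{Handling Sparse Graphs and Approximate Independence}

The model of Theorem~\ref{thm:lower} has a dense graph and small weights, and the theorem concerns exact independence. At the price of a smaller exponent, we can remove these features and allow non-Gaussian disturbances.

Arrange $G=3L$ groups in layers $\ell=0,\ldots,L-1$, each with three groups of $2^\ell$ variables. All disturbances have identity covariance, and the top layer is exogenous. If $\bs$ is the sum of the three groups in layer $\ell+1$, the groups $a=1,2,3$ of layer $\ell$ are
\begin{equation}
\label{eq:sparse}
\bx_a=\bC_a\bs+\be_a,\qquad
\bC_a=\big(\cos(2\pi a/3)\,\bI,\ \ \sin(2\pi a/3)\,\bI\big).
\end{equation}
Each group has at most three parents and three children, and the largest groups have $2^{G/3-1}$ variables. The groups of a layer are independent given the layer above.

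\begin{theorem}
\label{thm:sparse}
In Model~\eqref{eq:sparse} the following hold.
\begin{enumerate}
\item[(a)] If the disturbances have everywhere positive densities, every aggregation that retains these independences is lossless.
\item[(b)] If a linear aggregation is not lossless, then two groups of some layer have linear functions of their aggregates whose partial correlation, given the aggregates of the layer above, is at least $1/6$ in absolute value.
\end{enumerate}
\end{theorem}

\subsection{Preserving the Model Class}
\label{sec:class}

The non-Gaussian methods of \cite{EntHoy12} rely on Model~\eqref{eq:model} itself, and apply even to complete graphs. We say that a linear aggregation \emph{preserves the model} if the aggregates follow Model~\eqref{eq:model} in the same order. Closed aggregations do so, and for some disturbances no others do. Call $\be_g$ a \emph{scale mixture} if it is a centered Gaussian vector times an independent scalar $\tau_g$, with $\tau_g^2$ uniform on $\{1/2,3/2\}$.

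\begin{lemma}
\label{lem:converse}
If all disturbances are scale mixtures, every linear aggregation that preserves the model is closed.
\end{lemma}

This gives the exact worst case for every graph. Let $\sigma(g)$ be the number of directed paths from $g$ to a childless group, with $\sigma(g)=1$ if $g$ is childless.

\begin{theorem}
\label{thm:class}
Every model is preserved by a linear aggregation with $k_g\leq\sigma(g)$ for all $g$. For every graph there is a non-Gaussian model for which all such model-preserving linear aggregations, of whatever size, have $k_g=\sigma(g)$ for all $g$. Hence the worst-case size for $G\geq2$ groups is exactly $2^{G-2}$.
\end{theorem}

Finally, we consider aggregates chosen from the covariance matrix alone, such as means, principal components and canonical variates. Here no bound in terms of $G$ exists once there are three groups.

\begin{theorem}
\label{thm:cov}
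For $G=2$, the first pair of canonical variates preserves the model, whichever the causal order. For $G\geq3$ and every $n$, there is a covariance matrix for $G$ groups of $n$ variables such that only lossless linear aggregations preserve all models, in all orders, with this covariance.
\end{theorem}

In summary, the failure of means noted in \cite{EntHoy12} can be repaired with a number of summaries that does not depend on the group sizes, but in the worst case this number is of order $2^G$. It remains open to find the best constant in Theorem~\ref{thm:main}, to obtain the rate $2^G$ with a fixed margin as in Theorem~\ref{thm:sparse}(b), and to treat nonlinear maps that may also coarsen one-variable groups.

\appendix
\section{Proofs}

\subsubsection{Proof of Theorem~\ref{thm:upper}}
The aggregation is closed by construction. We have $k_g\leq1+\sum_ck_c$ and $\pi(g)=1+\sum_c\pi(c)$, with sums over the children of $g$. Hence $k_g\leq\pi(g)$.

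Fix $i,j,S$ with nonzero partial covariance. We replace the groups by their aggregates one at a time, in the order $G,\ldots,1$. Suppose that the partial covariance is nonzero before group $g$ is replaced. Condition on $v_{g+1},\ldots,v_G$, which fixes $U_g$. We show that it remains nonzero for almost every $v_g$.

If $g\notin S\cup\{i,j\}$, nothing changes. If $g=i$ and $\bM\neq0$ is the current partial covariance, then $v_g^T\bM\neq0$ almost surely. The case $g=j$ is the same.

Now let $g\in S$. Choose coordinates $a$ and $b$ of the current groups $i$ and $j$ with nonzero partial covariance. Regress out the other current groups of $S$, together with all $h^T\bx_g$ for $h\in U_g$. Let $\gamma$ be the covariance of the residuals of $a$ and $b$. Let $q=(q_1,\ldots,q_r)^T$ be an orthonormal basis of the span of the residuals of $\bx_g$. The residual of $v_g^T\bx_g$ is $v^Tq$, where $v$ is the image of $v_g$ under a linear map onto $\RR^r$. If $r\leq1$, the replacement almost surely leaves the span of the regressors unchanged.

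If $r\geq2$, put $\alpha=\cov(q,a)$ and $\alpha'=\cov(q,b)$. The replacement changes the partial covariance from $\gamma-\alpha^T\alpha'\neq0$ to
\[
\frac{\gamma\|v\|^2-(v^T\alpha)(v^T\alpha')}{\|v\|^2}.
\]
Suppose that the numerator is the zero polynomial. A nonzero $v$ orthogonal to $\alpha$ gives $\gamma=0$, and then $\alpha=0$ or $\alpha'=0$. This contradicts $\gamma\neq\alpha^T\alpha'$. So the numerator is almost surely nonzero. There are finitely many triples $i,j,S$, which proves the implication.

Finally, the aggregates satisfy all independences implied by the graph, since the aggregation is closed. In a faithful Gaussian model, two sets that are d-connected given $S$ contain groups $i$ and $j$ with nonzero partial covariance. Their aggregates are Gaussian and therefore dependent given $\bz_S$. \qed

\subsubsection{Proof of Lemma~\ref{lem:forcing}}
(a) The joint law of $\bx_P$ and the product of the laws of its groups have the same null sets. So $u$ is a function of $\bz_P$ almost surely under the product law as well. Under that law,
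\[
0=\var(u\mid\bz_P)=\sum_{p\in P}\var(u_p\mid\bz_p).
\]
Every term vanishes, and each depends only on the law of one group. Hence $u_p$ is kept.

(b) Since $\xi$ and $\zeta$ are kept, $\cov(\xi,\zeta\mid\bz_P)=0$. The terms $a$ and $b$ are functions of $\bz_P$. The covariances involving $e$ or $r$ vanish, as one sees by first conditioning on $\bx_P$. Thus $\var(u\mid\bz_P)=0$, and (a) applies.

(c) The map $T_g$ is injective on a set of full Lebesgue measure. In an open set where it is continuously differentiable, take a point at which its derivative has maximal rank $r\leq k_g$. The rank is constant near this point. By the constant rank theorem, after a local $C^1$ change of coordinates $T_g$ depends on only $r$ coordinates. If $r<n_g$, Fubini's theorem gives a fiber that meets the set of full measure in more than one point. So $r=n_g$. \qed

\subsubsection{Proof of Lemma~\ref{lem:count}}
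Put $H_i=1+\sum_{j=i}^Nf_j$, so that $H_{N+1}=1$. Let $F_i$ be the second sum in~\eqref{eq:f}. Then $f_i=H_{i+1}-2F_i$ and $H_i=2(H_{i+1}-F_i)$. Let
\[
\delta(d)=\frac{1}{(7/4)^d-1},\qquad\text{so that}\quad\delta(d)\leq\delta(4)=\frac{256}{2145}<0.12\quad\text{for }d\geq4 .
\]
We claim that
\begin{equation}
\label{eq:growth}
0<f_i\leq H_{i+1},\qquad H_i\geq2\big(1-\delta(d_i)\big)H_{i+1}\geq\tfrac74H_{i+1}.
\end{equation}
Assume this for all indices above $i$. For $m\geq1$ with $i+m\leq N$ we then have
\begin{equation}
\label{eq:tail}
f_{i+m}\leq H_{i+m+1}\leq(4/7)^mH_{i+1}.
\end{equation}
Summing over the multiples $m$ of $d_i$ gives $0\leq F_i\leq\delta(d_i)H_{i+1}$, and \eqref{eq:growth} follows.

Next we observe the following. Let $d\leq d_j$ be a power of two, and let $q$ be a numbered group with $d\leq q<j$ and $q\not\equiv j\pmod d$. Then a move of type $j$ creates a variable in $q$ and uses none of its variables. Indeed, a nonadjacent pair $(w(h),h)$ with $w(h)\geq d$ has $d_h\geq d$, so its members are congruent modulo $d$. Both $j$ and $w(j)$ are at least $d$ and congruent to $j$. Hence $q$ differs from both and is adjacent to both.

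Apply this with $d=d_i$ and $q\in\{i,w(i)\}$. Each move of a type $j>i$ with $j\not\equiv i\pmod{d_i}$ adds an unused variable to $q$. Each of the other moves of types $j>i$ uses at most one variable of $q$. By~\eqref{eq:f}, both groups have at least $f_i$ unused variables when the moves of type $i$ begin.

Now apply it with $d=4$ and $q=7$. Together with~\eqref{eq:tail} for $i=7$, it gives
\[
n_7\geq H_8-(f_{11}+f_{15}+\cdots)\geq(1-\delta(4))H_8 .
\]
There are $G-6$ types, and at most $2d$ of them have $d_i=d$. So~\eqref{eq:growth} yields
\[
n_7\geq2^{G-6}\,(1-\delta(4))^9\Big(1-\sum_{d=8,16,32,\ldots}2d\,\delta(d)\Big).
\]
The first two terms of the sum are below $0.185$ and $0.005$, and the rest total less than $0.001$. Since $0.88^9>0.316$ and $0.316\cdot0.8>1/4$, we get $n_7\geq2^{G-8}$. \qed

\subsubsection{Proof of Lemma~\ref{lem:weights}}
With $\bB$ the matrix of all weights, the covariance matrix is
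\[
(\bI-\bB)^{-1}(\bI-\bB)^{-T}=\bI+\bB+\bB^T+O(\|\bB\|^2).
\]
Hence $\beta_{t,y}$ is an analytic function of $(\theta,\lambda)$. Its linear part is $\theta_{\zeta_t,y}$ for $y\in Y_t'$, and zero for $y\in Y_t\setminus Y_t'$. System~\eqref{eq:weights} has one equation for each entry of $\theta$. At $(\theta,\varepsilon,\lambda)=0$ it is satisfied, and its Jacobian in $\theta$ is block triangular with identity blocks on the diagonal. The analytic implicit function theorem gives a locally unique analytic solution $\theta(\varepsilon,\lambda)$ on a ball around the origin. If $\theta=0$, the variables created after move $0$ are isolated and all $\beta_{t,y}$ vanish. By uniqueness, $\theta(0,\lambda)=0$.

Let groups $i$ and $j$ be d-connected given $S$ in $D$. We show that their partial covariance, which is analytic in $(\varepsilon,\lambda)$, is not identically zero. For $\varepsilon=0$ the model reduces to the scalar model on $o$, $o'$ and the variables of move $0$. Its partial covariances are rational in $\lambda$, so it suffices to find one $\lambda$, of any magnitude, that gives a nonzero value. There are four cases.
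\begin{enumerate}
\item If $i$ and $j$ are adjacent, the linear part of the partial covariance is their weight.
\item If they are $o$ and $o'$, then $S$ omits a numbered group. The partial covariance is the residual variance of the common signal of $o$ and $o'$, which is positive when all $\lambda_p\neq0$.
\item If both are numbered and $S$ contains $m\geq1$ of $o,o'$, take $\lambda_i=\lambda_j=1$ and all other weights zero. The partial covariance is $-m/(1+2m)$.
\item If both are numbered and $S$ contains neither $o$ nor $o'$, they remain d-connected after deleting $o$ and $o'$, and the remaining weights are unconstrained. In a scalar linear model, d-connected variables have nonzero partial covariance for some choice of weights and error variances \cite[Chapter~3]{SpiGlySch00}. Rescaling the variables makes the error variances one.
\end{enumerate}
The zero set of a nonzero analytic function is a null set. So for almost every $(\varepsilon,\lambda)$ in the ball, all these partial covariances are nonzero, as are $\varepsilon$ and all entries of $\lambda$. The model then has graph $D$ and is faithful. \qed

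\subsubsection{Proof of Theorem~\ref{thm:lower}}
The group size is given by Lemma~\ref{lem:count}. Write $y_{t,p}$ for the variable created in group $p$ at move $t$. We show by induction on $t$ that it is kept.

The variables $o$ and $o'$ are kept by the definition of an aggregation. Each is $\sum_p\lambda_py_{0,p}$ plus its own disturbance. By the first independence in~\eqref{eq:ci} and Lemma~\ref{lem:forcing}(b), every $y_{0,p}$ is kept.

Let move $t\geq1$ have type $i$, and suppose that all variables created earlier are kept. These include $\xi_t$, $\zeta_t$, and all variables of the groups $P=\pa(i)$ outside $Y_t$. Put $u=\sum_{y\in Y_t}\beta_{t,y}\,y$. By the second line of~\eqref{eq:weights}, the structural equation of $\xi_t$ and the regression of $\zeta_t$ on $\bx_P$ read
\[
\xi_t=u+a+e,\qquad\zeta_t=u+b+r,
\]
where $a$ and $b$ are linear in kept variables of the groups in $P$. The residual $r$ is independent of $\bx_P$ because the model is Gaussian. The disturbance $e$ is independent of $(\bx_P,r)$ because $w(i)<i$. So Lemma~\ref{lem:forcing}(b) applies. For $p\in R(i)$, the first line of~\eqref{eq:weights} gives $u_p=\varepsilon y_{t,p}$, and hence $y_{t,p}$ is kept. \qed

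\subsubsection{Proof of Theorem~\ref{thm:sparse}}
Let $P$ be layer $\ell+1$ and $\bu_a=\bC_a\bs$. Since $\sum_a\bC_a=0$ and $\sum_a\bC_a^T\bC_a=\frac32\bI$, we have
\begin{equation}
\label{eq:frame}
\sum_a\bu_a=0,\qquad\bs=\frac23\sum_a\bC_a^T\bu_a .
\end{equation}

(a) Layer $0$ is kept. If layer $\ell$ is kept, the independences give $\cov(\bu_a,\bu_b\mid\bz_P)=0$ for $a\neq b$. By the first identity in~\eqref{eq:frame} this also holds for $a=b$. By the second, $\bs$ is a function of $\bz_P$. Lemma~\ref{lem:forcing}(a), applied to each coordinate of $\bs$, shows that layer $\ell+1$ is kept.

(b) Let $P$ be the lowest layer containing a group $p$ with $V_p\neq\RR^{n_p}$, and let $h$ be a unit vector orthogonal to $V_p$. Write a tilde for residuals after regression on $\bz_P$. The covariance matrix of $\bx_P$ is at least $\bI$, so for any $v_q\in V_q$,
\[
\var\Big(h^T\bs-\sum_{q\in P}v_q^T\bx_q\Big)\geq\|h-v_p\|^2\geq1 .
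\]
Thus $\var(h^T\tilde\bs)\geq1$. Let $\mu^2$ be the maximum of $\var(v^T\tilde\bu_a)$ over $a$ and unit vectors $v$. By~\eqref{eq:frame} and the triangle and Cauchy--Schwarz inequalities,
\[
1\leq\tfrac23\,\mu\sum_a\|\bC_ah\|\leq\sqrt2\,\mu .
\]
For the maximizing $a$ and $v$, the first identity in~\eqref{eq:frame} gives some $b\neq a$ with $\cov(v^T\tilde\bu_a,v^T\tilde\bu_b)\leq-\mu^2/2$. This is the partial covariance of $v^T\bx_a$ and $v^T\bx_b$. Both are linear functions of their aggregates, by the choice of $P$, and their residual variances are at most $1+\mu^2$. Their partial correlation therefore has absolute value at least $\mu^2/(2+2\mu^2)\geq1/6$. \qed

\subsubsection{Proof of Lemma~\ref{lem:converse}}
Let $\bOmega$ be the covariance matrix of $\be_p$. For nonzero vectors $a$ and $b$,
\begin{equation}
\label{eq:squares}
\cov\big((a^T\be_p)^2,(b^T\be_p)^2\big)=\var(\tau_p^2)\,(a^T\bOmega a)(b^T\bOmega b)+2\,\EE[\tau_p^4]\,(a^T\bOmega b)^2>0 .
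\end{equation}
Let the aggregates follow Model~\eqref{eq:model} with matrices $\tilde\bB_{c,p}$ and disturbances $\tilde\be_c$. Then
\[
\tilde\be_c=\bA_c\be_c+\sum_{p<c}\bM_{c,p}\bx_p,\qquad\bM_{c,p}=\bA_c\bB_{c,p}-\tilde\bB_{c,p}\bA_p .
\]
Suppose that some $\bM_{c,p}\neq0$. Take the smallest such $c$, and for it the largest such $p$. Then $\tilde\be_p=\bA_p\be_p$ has a coordinate $b^T\be_p$ with $b\neq0$. Also, $\tilde\be_c$ has a coordinate $a^T\be_p+r$ with $a\neq0$, where $r$ has mean zero and is independent of $\be_p$. The covariance of the squares of these two coordinates equals~\eqref{eq:squares}, contradicting $\tilde\be_c\Perp\tilde\be_p$. So all $\bM_{c,p}$ vanish, which gives~\eqref{eq:closed}. \qed

\subsubsection{Proof of Theorem~\ref{thm:class}}
For $g=G,\ldots,1$, let $V_g=\sum_{c>g}\bB_{c,g}^TV_c$ if this space is nonzero, and let $V_g$ be any line otherwise. This aggregation is closed. If $g$ has children $c$, then $\sigma(g)=\sum_c\sigma(c)$, so $k_g\leq\sigma(g)$ by induction.

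Conversely, given a graph, let $n_g=\sigma(g)$. If $g$ has children, identify $\RR^{n_g}$ with the direct sum of their spaces $\RR^{n_c}$, and let $\bB_{c,g}$ be the projection onto summand $c$. Take scale mixtures as disturbances. By Lemma~\ref{lem:converse}, a linear aggregation that preserves this model is closed. We have $V_g=\RR$ for childless $g$, and~\eqref{eq:closed} then gives $V_g=\RR^{n_g}$ for all $g$.

Finally, a path from $g$ to a childless group is determined by its set of vertices other than $g$. Sets that differ only in whether they contain group $G$ cannot both occur, because the shorter path already ends in a childless group. Hence $\sigma(g)\leq2^{G-2}$, with equality for the first group of the complete graph. \qed

\subsubsection{Proof of Theorem~\ref{thm:cov}}
Let $\bSigma_{p,c}$ denote the blocks of the covariance matrix. If $p$ and $c$ are the first and second group of the causal order, then $\bB_{c,p}^T=\bSigma_{p,p}^{-1}\bSigma_{p,c}$. For $G=2$, the first canonical directions $a_1,a_2$, with correlation $\rho$, satisfy $\bSigma_{p,p}^{-1}\bSigma_{p,c}\,a_c=\rho\,a_p$ for both choices of $(p,c)$. So the aggregation is closed in either order.

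For $G\geq3$, let $\bJ$ be the $n\times n$ matrix with ones just above the diagonal and zeros elsewhere. Set
\[
\bSigma_{g,g}=\bI,\qquad\bSigma_{1,g}=\bSigma_{g,1}=\bI/G\quad(g>1),\qquad\bSigma_{2,3}=\bSigma_{3,2}^T=\bJ/G,
\]
with all other blocks zero. This matrix is positive definite by diagonal dominance. For every order of the groups, successive regressions give a model with this covariance and with scale mixtures as disturbances. If one linear aggregation preserves all these models, Lemma~\ref{lem:converse} gives $\bSigma_{p,c}V_c\subseteq V_p$ for all $p\neq c$. Thus all $V_g$ equal one nonzero space $V$, which is invariant under $\bJ$ and $\bJ^T$. Applying $\bJ$ repeatedly shows that $V$ contains the first coordinate vector, and applying $\bJ^T$ gives $V=\RR^n$. \qed

\end{document}
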